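# MAXITIVE FUNCTIONS AND TWO-SIDED DUALITY FOR RADIANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the cone of continuous superlinear functions on a real normed space $X$, with the topology of pointwise convergence. Zaffaroni introduced two conjugations between $X$ and $L$ and determined the functions on $X$ which equal their second conjugate. We determine the functions on $L$ with this property. The first conjugation is a bijection from the l.s.c. radiant functions onto the l.s.c. maxitive functions on $L$, all functions being taken with value $-\infty$ at the origin. Under the same normalization, the second maps the evenly radiant functions onto the suprema of u.s.c. maxitive functions. Semicontinuity on $L$ can be replaced by continuity along monotone nets exactly when $X$ is complete. In that case, continuity of the second type of conjugate along decreasing nets corresponds to weak compactness of the level sets. We also settle Zaffaroni's question on polar sets: his conditions are not sufficient when $\dim X\ge 2$, and the polar sets are the closed ideals of $L$ containing the origin.

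**Key words:** *radiant functions, superlinear functions, polarity, generalized conjugacy, maxitive functions, abstract convexity, weak compactness*

**Mathematics Subject Classification:** *26B25, 49N15, 46B10, 52A01*

---

## 1 Introduction

A function on a normed space $X$ is radiant when it does not decrease along any ray from the origin. Its level sets need not be convex, but when they are closed they can be separated from outside points by continuous superlinear functions. This was proved by Shveidel [11] in finite dimensions (see also [9]) and by Zaffaroni [15] in general.

On this basis Zaffaroni [16] paired $X$ with the cone $L$ of continuous superlinear functions. Following the level set conjugations of [7, 14], he set
$$f^\vee(p)=\sup\{-f(x):p(x)>1\},\qquad f^\wedge(p)=\sup\{-f(x):p(x)\ge1\}.$$
His main result [16, Theorem 4.3] states that $f=f^{\vee\vee}$ exactly when $f$ is l.s.c. and radiant with $f(0)=-\infty$. Likewise, $f=f^{\wedge\wedge}$ exactly when $f$ is evenly radiant with $f(0)=-\infty$.

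This is one half of a Fenchel–Moreau theorem. The pairing is not symmetric, and the result does not say which functions on $L$ are conjugates. For sets, the problem is raised in [16, Section 2.1]: polar sets in $L$ are closed, convex, radiant and downward for a natural preorder, and it is asked whether these properties characterize them.

Later work extended superlinear separation to coradiant sets [17]. Recently García-Castaño and Melguizo-Padial [3] obtained bipolar identities for subsets of $X$ from prescribed families of separating functions. For minima of finitely many linear functions on $\mathbb R^n$, the related problem of describing support sets is studied in [9, 12]. To our knowledge, no intrinsic description of the polar sets or of the conjugate functions on $L$ has been given.

We prove the missing half, for both conjugations and in every normed space. The answer to the question of [16] is negative when $\dim X\geq2$. The property which takes the place of convexity is *maxitivity*:
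$$g(\max\{p,q\})=\max\{g(p),g(q)\}\qquad\text{whenever } p,\ q,\ \max\{p,q\}\in L .$$
We show that $g=g^{\vee\vee}$ if and only if $g$ is l.s.c. and maxitive with $g(0)=-\infty$. Similarly, $g=g^{\wedge\wedge}$ if and only if $g$ is a supremum of u.s.c. maxitive functions with value $-\infty$ at the origin. For nondecreasing functions it is enough to test maxitivity on pairs produced by a single hyperplane.

In a Banach space no topology on $L$ is needed. Lower and upper semicontinuity can be replaced by continuity along increasing and decreasing nets, and each of these replacements characterizes completeness. Moreover, in a Banach space, an evenly radiant $f$ has weakly compact level sets exactly when $f^\wedge$ is continuous along decreasing nets.

Some of the ideas come from other fields. Repeated cutting by hyperplanes is a standard device in the theory of valuations [10]. The use of the Krein–Šmulian theorem to exploit monotone continuity, and the link between such continuity and weak compactness, are familiar for risk measures [1, 4]. Maxitive functions have their own representation theory [5, 8]. The difficulty in our setting is that $L$ is not closed under maxima and polar sets need not be directed: two distinct linear functionals have no common majorant in $L$.

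Section 2 characterizes the polar sets and the strict polar sets in $L$. Section 3 introduces maxitive functions. Section 4 contains the main result, Theorem 4.2, and shows that its completeness and separability assumptions are necessary. Section 5 gives two consequences for optimization problems.

## 2 Ideals and Polarity for Superlinear Functions

Let $X\ne\{0\}$ be a real normed space with unit sphere $S$, and let $X'$ be its dual, with closed unit ball $B'$. The distance from a subspace $E$ is a continuous seminorm, denoted by $d_E$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and we denote level sets by $[g\le k]$, $[g<k]$ and so on.

The cone $L$ of continuous, positively homogeneous, superadditive functions $p:X\to\mathbb R$ carries the pointwise order and the topology of pointwise convergence. For a net in $L$, we write $p_i\uparrow p$ (resp. $p_i\downarrow p$) if it increases (resp. decreases) pointwise to $p$ and $p\in L$. For a positively homogeneous function $u$ we put $\|u\|=\sup_S|u|$. Each $p\in L$ is Lipschitz with constant $\|p\|$, since $p(x)-p(y)\ge p(x-y)$.

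A set $A\subseteq X$ is *radiant* if $[0,1]A\subseteq A$. It is *evenly radiant* if it is empty or is an intersection of sets $[p<1]$ with $p\in L$. Closed radiant sets are evenly radiant [16]. The polars of $A\subseteq X$ and of $D\subseteq L$ are
$$A^\vee=\{p\in L:p(a)\le1,\ \forall a\in A\},\qquad D^\vee=\{x\in X:p(x)\le1,\ \forall p\in D\}.$$
The strict polars $A^\wedge$ and $D^\wedge$ are defined with $<$ in place of $\le$. The symbol $\times$ stands for either $\vee$ or $\wedge$. As for any polarity, $D\subseteq D^{\times\times}$, with equality exactly when $D=A^\times$ for some $A$.

A functional $\ell\in X'$ cuts any $p\in L$ into two elements of $L$:
$$p=\max\{p-\ell^+,\ p-\ell^-\}. \tag{1}$$

**Definition 2.1.** *A nonempty set $D\subseteq L$ is an ideal if, for all $p,q\in L$ and $\ell\in X'$:*

*(I1) $p\in D$ and $q\le p$ imply $q\in D$;*

*(I2) $p-\ell^+\in D$ and $p-\ell^-\in D$ imply $p\in D$.*

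*An ideal $D$ is order closed if $p_i\in D$ and $p_i\uparrow p$ imply $p\in D$. It is order open if $p_i\downarrow p$ and $p\in D$ imply $p_i\in D$ for some $i$.*

Closed ideals are order closed, and open ideals are order open. By (1), both $A^\vee$ and $A^\wedge$ are ideals containing $0$. Moreover $A^\vee$ is closed.

### 2.1 Polar Sets

In [16] the relation $p\ge_1q$ means $[p>1]\supseteq[q>1]$, which is the same as $p^+\ge q^+$. The question asked there is whether a closed, convex, radiant subset of $L$ which is downward for $\ge_1$ must be a polar set.

**Example 2.2.** Let $x_1,x_2\in X$ be linearly independent and let
$$D=\{p\in L:p(x_1)^++p(x_2)^+\le1\}.$$
This set has the four properties above. Take $p,\ell\in X'$ with $p(x_1)=p(x_2)=\ell(x_1)=1$ and $\ell(x_2)=-1$. Then $p-\ell^+$ and $p-\ell^-$ belong to $D$, while $p$ does not. Hence $D$ is not an ideal, and so it is not a polar set.

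The characterization of polar sets will follow from the next result.

**Theorem 2.3.** *Let $D$ be an ideal, and put $h_D(x)=\sup_{q\in D}q(x)$ and $\widehat D=\{p\in L:p\le h_D\}$.*

*a) It holds $\operatorname{cl}D=\widehat D$.*

*b) If $X$ is a Banach space and $D$ is order closed, then $D=\widehat D$. If $X$ is also separable, it suffices to assume order closedness for sequences.*

Both parts rest on a lemma which concentrates a function near one direction while keeping it outside $D$. For part b) it is essential that the constant $M$ does not depend on $E$.

**Lemma 2.4.** *Let $D$ be an ideal, $p\in L$, $N>0$, $0<\delta<1$ and $M=(\|p\|+N)/\delta$. Let $E$ be a finite dimensional subspace such that $p-Md_E\notin D$. Then there exists $r\in L\setminus D$ with $r\le p$ such that the set*
$$Z=\{x\in S:r(x)>-N\}$$
*has diameter at most $20\delta$, and each point of $Z$ is within $2\delta$ of a point of $S\cap E$.*

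*Proof:* Let $v,w\in S$, $t\in[0,1]$ and $z=tv-(1-t)w$. Then $\|z\|\ge|2t-1|$ and $v-w=2z-(2t-1)(v+w)$. This gives the Dunkl–Williams inequality [2]
$$\|v-w\|\le4\|z\|. \tag{2}$$

Put $c=\|p\|+N$ and let $V$ be a finite $\delta$-net in $S\cap E$. Consider $v,w\in V$ with $\|v-w\|>14\delta$. By (2), the segment $[v,-w]$ misses the ball of radius $7\delta/2$ around the origin. Hence some functional of norm one is at least $7\delta/2$ on this segment. A positive multiple $\ell$ of it satisfies
$$\ell(x)\ge c\ \text{ if }\|x-v\|\le3\delta,\qquad \ell(y)\le-c\ \text{ if }\|y-w\|\le3\delta. \tag{3}$$
Choose one such functional for each such pair, and list them as $\ell_1,\dots,\ell_m$. Applying (I2) $m$ times, we find signs $\sigma_j\in\{+,-\}$ such that
$$r=p-Md_E-\sum_{j=1}^m\ell_j^{\sigma_j}\notin D.$$

If $x\in Z$, then $p(x)-r(x)<c$. Therefore
$$d_E(x)<\delta\qquad\text{and}\qquad \ell_j^{\sigma_j}(x)<c\quad\text{for all }j. \tag{4}$$
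Take $e\in E$ with $\|x-e\|<\delta$. Then $e\neq0$ and $\|x-e/\|e\|\|<2\delta$, which proves the last assertion.

Given $x,y\in Z$, we can thus find $v,w\in V$ within $3\delta$ of $x$ and $y$ respectively. If $\|v-w\|>14\delta$, then (3) gives an index $j$ with $\ell_j^+(x)\ge c$ and $\ell_j^-(y)\ge c$. This contradicts (4), whichever sign $\sigma_j$ is. Hence $\|x-y\|\le20\delta$. □

*Proof of Theorem 2.3:*

a) The set $\widehat D$ is closed and contains $D$. Let $p\in\widehat D$ and $\varepsilon>0$, and put $p_\varepsilon=p-\varepsilon\|\cdot\|$. It suffices to show that, for every finite dimensional subspace $E\ne\{0\}$, some element of $D$ agrees with $p_\varepsilon$ on $E$.

On $S$ we have $p_\varepsilon<h_D$. By compactness there are $q_1,\dots,q_n\in D$ and $\eta>0$ such that
$$\max_j q_j\ge p_\varepsilon+\eta\quad\text{on }S\cap E .$$
Let $\lambda$ be a common Lipschitz constant of the functions $q_j-p_\varepsilon$. Choose $N>\max_j\|q_j\|$ and $\delta\in(0,1)$ with $22\lambda\delta\le\eta$, and put $M=(\|p_\varepsilon\|+N)/\delta$. We claim that $p_\varepsilon-Md_E\in D$.

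Otherwise Lemma 2.4 provides a function $r\le p_\varepsilon$ outside $D$ and a set $Z$. This set, possibly empty, lies in the closed ball of radius $22\delta$ around some $v\in S\cap E$. Choose $j$ with $q_j(v)\ge p_\varepsilon(v)+\eta$. Then $q_j\ge p_\varepsilon\ge r$ on $Z$, and $q_j\ge-N\ge r$ on $S\setminus Z$. So $r\le q_j$, which contradicts (I1).

b) Suppose that $p\in\widehat D\setminus D$. Since $p-\|\cdot\|/n\uparrow p$, there is $\varepsilon>0$ such that $r_0=p-\varepsilon\|\cdot\|\notin D$. We construct $r_0\ge r_1\ge r_2\ge\cdots$ in $L\setminus D$ so that, for $n\geq1$,
$$Z_n=\{x\in S:r_n(x)>-n\}\quad\text{has diameter at most }1/n.$$

Given $r_{n-1}$, put $N=n$, $\delta=1/(20n)$ and $M=(\|r_{n-1}\|+N)/\delta$. As $E$ runs through the finite dimensional subspaces, ordered by inclusion, we have $r_{n-1}-Md_E\uparrow r_{n-1}$. If $X$ is separable, the same holds along an increasing sequence of such subspaces with dense union. By order closedness, $r_{n-1}-Md_E\notin D$ for some $E$. Lemma 2.4 now yields $r_n$.

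Fix $q_0\in D$. The sets $P_n=\{x\in S:r_n(x)>q_0(x)\}$ decrease, and they are nonempty by (I1). Choose $x_n\in P_n$. For $m\ge n\ge\|q_0\|$ we have $x_m\in P_n\subseteq Z_n$. Thus $(x_n)$ is a Cauchy sequence. Its limit $u\in S$ satisfies $\|x-u\|\le1/n$ for all $x\in Z_n$ and all $n\ge\|q_0\|$.

Since $r_0(u)<h_D(u)$, some $q\in D$ exceeds $r_0$ on a neighbourhood of $u$. For large $n$ we then have $q\ge r_0\ge r_n$ on $Z_n$, and $q\ge-n\ge r_n$ on $S\setminus Z_n$. So $r_n\le q$, which contradicts (I1). □

**Corollary 2.5.** *If $D$ is an ideal containing $0$, then $D^{\vee\vee}=\operatorname{cl}D$. A subset of $L$ is a polar set if and only if it is a closed ideal containing $0$. If $X$ is a Banach space, "closed" may be replaced by "order closed".*

*Proof:* We have $h_D\ge0$ and $D^\vee=[h_D\le1]$, so $\widehat D\subseteq D^{\vee\vee}$. If $p(x)>h_D(x)$, we can rescale $x$ so that $p(x)>1\ge h_D(x)$, and then $p\notin D^{\vee\vee}$. Hence $D^{\vee\vee}=\widehat D$, and Theorem 2.3 applies. □

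Convexity was not assumed; it is a consequence of the other conditions. Note also that Theorem 2.3 does not require $0\in D$. In the language of [9], it says that the nonempty support sets with respect to $L$ are exactly the closed ideals.

### 2.2 Strict Polar Sets

For the strict polarity, open ideals play the role which open convex sets have in the theory of evenly convex sets.

**Theorem 2.6.** *Let $D$ be an ideal containing $0$.*

*a) If $D$ is open, then $D=D^{\wedge\wedge}$.*

*b) If $X$ is a Banach space and $D$ is order open, then $D=D^{\wedge\wedge}$ and $D^\wedge$ is weakly compact.*

*Conversely, the strict polar of a weakly compact set is order open.*

The proof takes place in $X'$. For a nonempty bounded set $K\subseteq X'$, let $p_K=\inf_{\ell\in K}\ell$, which belongs to $L$. By the Hahn–Banach theorem, every $p\in L$ equals $p_{K(p)}$, where $K(p)=\{\ell\in X':\ell\ge p\}$ is nonempty, bounded and convex. We call a nonempty convex set $W\subseteq X'$ *admissible* if $p_F\notin D$ for every nonempty finite set $F\subseteq W$.

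We also use the Krein–Šmulian theorem [6]: if $X$ is a Banach space, a convex set $W\subseteq X'$ is weak\* closed provided that $W\cap nB'$ is weak\* closed for every $n$. The weak\* closure is denoted by $\operatorname{cl}^*$.

**Lemma 2.7.** *Under the assumptions of either a) or b), every admissible set is contained in $\{\ell\in X':\ell(x)\ge1\}$ for some $x\in D^\wedge$.*

*Proof:* By Zorn's lemma it suffices to consider a maximal admissible set $W$. If $K\subseteq W$ is nonempty and bounded, then $p_F\downarrow p_K$ along the nonempty finite subsets $F$ of $K$. In both cases $D$ is order open, so
$$p_K\notin D\qquad\text{for every nonempty bounded }K\subseteq W. \tag{5}$$

*Step 1: $W$ is weak\* closed.* In case a), let $F\subseteq\operatorname{cl}^*W$ be finite and nonempty. Then $p_F$ is a pointwise limit of functions $p_{F_i}$ with $F_i\subseteq W$ finite. As $L\setminus D$ is closed, $p_F\notin D$. Thus $\operatorname{cl}^*W$ is admissible, and it equals $W$ by maximality.

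In case b), consider the convex set $W_1=\bigcup_n\operatorname{cl}^*(W\cap nB')$, which contains $W$. A nonempty finite set $F\subseteq W_1$ satisfies $p_F\ge p_{W\cap nB'}$ for some $n$. By (5) and (I1), $p_F\notin D$. Hence $W_1=W$, so each set $W\cap nB'$ is weak\* closed, and the Krein–Šmulian theorem applies.

*Step 2: for every $\ell\in X'$, either $W+\ell\subseteq W$ or $W-\ell\subseteq W$.* By maximality it is enough to show that one of the sets $W+[0,\ell]$ and $W+[0,-\ell]$ is admissible. Suppose that neither is. Then there are finite sets $F_1\subseteq W+[0,\ell]$ and $F_2\subseteq W+[0,-\ell]$ with $p_{F_1},p_{F_2}\in D$. Choose a finite set $F\subseteq W$ with $F_1\subseteq F+[0,\ell]$ and $F_2\subseteq F+[0,-\ell]$. Then
$$p_F-\ell^-=p_{F+[0,\ell]}\le p_{F_1},\qquad p_F-\ell^+=p_{F+[0,-\ell]}\le p_{F_2}.$$
By (I1) and (I2) we get $p_F\in D$, a contradiction.

*Step 3: $W$ is a halfspace.* Since $0\in D$, we have $0\notin W$. By Step 1 and separation, there is $x\in X$ with $\inf_{w\in W}w(x)=1$. If $\ell(x)>0$, the inclusion $W-\ell\subseteq W$ would make this infimum equal to $-\infty$. Hence $W+\ell\subseteq W$ whenever $\ell(x)>0$.

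Given $\varphi\in X'$ with $\varphi(x)>1$, choose $w\in W$ with $w(x)<\varphi(x)$. Then $\varphi=w+(\varphi-w)\in W$. As $W$ is weak\* closed, $W=\{\varphi\in X':\varphi(x)\ge1\}$.

Finally, if $q\in L$ and $q(x)\ge1$, then $K(q)\subseteq W$, and $q\notin D$ by (5). This means that $x\in D^\wedge$. □

*Proof of Theorem 2.6:* Let $p\in L\setminus D$. By (I1) the set $K(p)$ is admissible. Lemma 2.7 gives $x\in D^\wedge$ with $p(x)\ge1$, so $p\notin D^{\wedge\wedge}$. This proves $D=D^{\wedge\wedge}$ in both cases.

In case b), consider the radiant set $A=D^\wedge$. For $\ell\in X'$ we have $\min\{\ell,\ell/n\}\downarrow\min\{\ell,0\}\in D$. So $\min\{\ell,\ell/n\}\in D$ for some $n$, which gives $\ell<n$ on $A$. By the uniform boundedness principle, $A$ is bounded.

By Alaoglu's theorem it remains to show that $A$ is weak\* closed in $X''$. We have $0\in A$. Let $z\ne0$ belong to the weak\* closure of $A$, and let $W=\{\ell\in X':z(\ell)>1\}$. For each nonempty finite $F\subseteq W$ there is $a\in A$ with $p_F(a)>1$, so $W$ is admissible. By Lemma 2.7 there is $x\in A$ such that $z(\ell)>1$ implies $\ell(x)\ge1$.

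Since $W+\ker z=W$, the point $x$, seen in $X''$, vanishes on $\ker z$. Thus $x=tz$ for some real $t$, and the implication forces $t\ge1$. Hence $z=x/t\in A$.

For the converse, let $A$ be weakly compact, and let $p_i\downarrow p$ with $p_i\notin A^\wedge$ for all $i$. The sets $[p_i\ge1]$ are closed and convex. So the decreasing sets $A\cap[p_i\ge1]$ are weakly compact and nonempty. They have a common point $a$, and $p(a)\ge1$. Thus $p\notin A^\wedge$. □

**Corollary 2.8.** *A subset of $L$ is a strict polar set if and only if it is an intersection of open ideals containing $0$. If $X$ is a Banach space, "open" may be replaced by "order open".*

*Proof:* The set $A^\wedge$ is the intersection of the open ideals $\{a\}^\wedge$, $a\in A$. The converse follows from Theorem 2.6, because intersections of strict polars are strict polars. □

One might hope that every ideal which contains $0$ and is an intersection of open halfspaces is a strict polar. This is false.

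**Example 2.9.** Let $I$ be the segment joining two linearly independent vectors, and let
$$D=\{p\in L:p(x)+p(y)<2\text{ for all distinct }x,y\in I\}.$$
Then $p\in D$ exactly when $p\le1$ on $I$, with equality at no more than one point. If both $p-\ell^+$ and $p-\ell^-$ are in $D$, then by (1) we have $p\le1$ on $I$, with equality at no more than two points. By concavity there is at most one such point. So $D$ is an ideal, and $0\in D$.

Let $\varphi\in X'$ be equal to $1$ on $I$. If $\varphi(y)\ge1$, then $q=\varphi-d_{\mathbb Ry}$ belongs to $D$ and $q(y)\ge1$, so $y\notin D^\wedge$. Therefore $\varphi\in D^{\wedge\wedge}\setminus D$.

## 3 Maxitive Functions

We now consider functions on $L$, with values in $\overline{\mathbb R}=[-\infty,+\infty]$, whose nonempty level sets are ideals.

**Definition 3.1.** *A function $g:L\to\overline{\mathbb R}$ is **maxitive** if $g(\max\{p,q\})=\max\{g(p),g(q)\}$ whenever $p$, $q$ and $\max\{p,q\}$ belong to $L$. It is **cut-maxitive** if it is nondecreasing and*
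$$g(p)=\max\{g(p-\ell^+),\,g(p-\ell^-)\},\qquad\forall p\in L,\ \forall \ell\in X'.$$
*We denote by $\mathcal M$ the class of cut-maxitive functions with $g(0)=-\infty$.*

A maxitive function is nondecreasing, and so it is cut-maxitive by (1). If $g\in\mathcal M$ and $k\in\mathbb R$, then $[g\le k]$ and $[g<k]$ are ideals containing $0$.

We say that $g$ is *continuous from below* if $p_i\uparrow p$ implies $g(p_i)\to g(p)$, and *continuous from above* if $p_i\downarrow p$ implies $g(p_i)\to g(p)$. For $g\in\mathcal M$, the first property means that all sets $[g\le k]$ are order closed, and it holds if $g$ is l.s.c. The second means that all sets $[g<k]$ are order open, and it holds if $g$ is u.s.c.

**Theorem 3.2.** *For $g\in\mathcal M$ the following are equivalent:*

*a) $g$ is l.s.c.;*

*b) $g(p)\le\sup_ig(q_i)$ whenever $p\in L$ and $(q_i)$ is a nonempty family in $L$ with $p\le\sup_iq_i$ pointwise.*

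*If $X$ is a Banach space, they are also equivalent to:*

*c) $g$ is continuous from below.*

*If $X$ is a separable Banach space, it suffices to test c) on sequences.*

*Proof:* Let $D$ range over the ideals $[g\le k]$, $k\in\mathbb R$. The three conditions say, respectively, that each $D$ is closed, that each $D$ equals $\widehat D$, and that each $D$ is order closed. Apply Theorem 2.3. □

In particular, every l.s.c. function in $\mathcal M$ is maxitive and quasiconvex. Quasiconvexity cannot take the place of maxitivity, as the next example shows. From now on we put $\log0=-\infty$.

**Example 3.3.** With $x_1,x_2$ as in Example 2.2, let $g(p)=\log\big(p(x_1)^++p(x_2)^+\big)$. This function is l.s.c., quasiconvex, radiant and nondecreasing for $\ge_1$, and $g(0)=-\infty$. These properties are established for $\vee$-conjugates in [16]. However $[g\le0]$ is not an ideal, so $g\notin\mathcal M$.

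## 4 Conjugate Functions

A function $f:X\to\overline{\mathbb R}$ is *radiant* (resp. *evenly radiant*) if the sets $[f\le k]$, $k\in\mathbb R$, are radiant (resp. evenly radiant). Its conjugates $f^\vee$ and $f^\wedge$ were defined in the Introduction. For $g:L\to\overline{\mathbb R}$ we put
$$g^\vee(x)=\sup\{-g(p):p(x)>1\},\qquad g^\wedge(x)=\sup\{-g(p):p(x)\ge1\},$$
with $\sup\emptyset=-\infty$.

Like every conjugation [13], these maps reverse order and satisfy $\phi^{\times\times}\le\phi$ and $\phi^{\times\times\times}=\phi^\times$, for $\phi$ defined on $X$ or on $L$. We also have the usual level set formulas (compare [14, 16]): for $k\in\mathbb R$,
$$[\phi^\times\le-k]=[\phi<k]^\times,\qquad [\phi^{\times\times}\le k]=\bigcap_{s>k}[\phi<s]^{\times\times}. \tag{6}$$
The first restates the definition. The second follows by applying the first twice, together with $[\phi^\times<-k]=\bigcup_{s>k}[\phi^\times\le-s]$.

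**Theorem 4.1.** [16, Theorem 4.3] *For $f:X\to\overline{\mathbb R}$, the equality $f=f^{\vee\vee}$ is equivalent to $f$ being l.s.c. and radiant with $f(0)=-\infty$. The equality $f=f^{\wedge\wedge}$ is equivalent to $f$ being evenly radiant with $f(0)=-\infty$.*

Our main result completes this theorem by identifying the range of each conjugation.

**Theorem 4.2.** *Let $X$ be a real normed space.*

*a) The map $f\mapsto f^\vee$ is a bijection from the l.s.c. radiant functions with $f(0)=-\infty$ onto the l.s.c. functions in $\mathcal M$. The latter are exactly the functions $g:L\to\overline{\mathbb R}$ with $g=g^{\vee\vee}$. For every $g\in\mathcal M$, the function $g^{\vee\vee}$ is the l.s.c. hull of $g$.*

*b) The map $f\mapsto f^\wedge$ is a bijection from the evenly radiant functions with $f(0)=-\infty$ onto the pointwise suprema of families of u.s.c. functions in $\mathcal M$. The latter are exactly the functions $g:L\to\overline{\mathbb R}$ with $g=g^{\wedge\wedge}$.*

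*If $X$ is a Banach space, the following also hold.*

*c) We have $g=g^{\vee\vee}$ if and only if $g\in\mathcal M$ and $g$ is continuous from below; when $X$ is separable, sequences suffice here. We have $g=g^{\wedge\wedge}$ if and only if $g$ is a supremum of functions in $\mathcal M$ which are continuous from above.*

*d) The map $f\mapsto f^\wedge$ is a bijection from the radiant functions with $f(0)=-\infty$ and weakly compact level sets $[f\le k]$, $k\in\mathbb R$, onto the functions in $\mathcal M$ which are continuous from above.*

*In each case the inverse map is $g\mapsto g^\times$. All the statements remain true if "cut-maxitive" is replaced by "maxitive" in the definition of $\mathcal M$.*

*Proof:* Since $\phi^{\times\times\times}=\phi^\times$, conjugation is a bijection from $\{f:f=f^{\times\times}\}$ onto $\{g:g=g^{\times\times}\}$, with inverse $g\mapsto g^\times$. Theorem 4.1 describes the first set, so we have to describe the second.

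We have $[\max\{p,q\}>1]=[p>1]\cup[q>1]$, and the same holds with $\ge$. Hence every conjugate $f^\times$ is maxitive. Also $f^\times(0)=\sup\emptyset=-\infty$.

a) If $g=g^{\vee\vee}$, then $g$ is a conjugate. So $g\in\mathcal M$, and $g$ is l.s.c. by (6). For an arbitrary $g\in\mathcal M$, formula (6) and Corollary 2.5 give
$$[g^{\vee\vee}\le k]=\bigcap_{s>k}\operatorname{cl}\,[g<s].$$
The right-hand side is the level set at height $k$ of the l.s.c. hull of $g$. This proves a).

b) If $g=f^\wedge$, then $g=\sup_{x\in X}g_x$, where
$$g_x(p)=\begin{cases}-f(x)&\text{if }p(x)\ge1,\\-\infty&\text{otherwise.}\end{cases}$$
Each $g_x$ is maxitive and u.s.c., and $g_x(0)=-\infty$.

Conversely, let $g\in\mathcal M$ be u.s.c. Each set $[g<s]$ is an open ideal containing $0$. By Theorem 2.6 and (6),
$$[g^{\wedge\wedge}\le k]=\bigcap_{s>k}[g<s]=[g\le k], \tag{7}$$
so $g=g^{\wedge\wedge}$. Now let $g=\sup_ig_i$, where $g_i=g_i^{\wedge\wedge}$ for all $i$. Then $g\ge g^{\wedge\wedge}\ge g_i^{\wedge\wedge}=g_i$ for all $i$, and so $g=g^{\wedge\wedge}$.

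c) The first assertion follows from a) and Theorem 3.2. For the second, note that the functions $g_x$ are continuous from above. If $g\in\mathcal M$ is continuous from above, the ideals $[g<s]$ are order open, and (7) holds by Theorem 2.6 b). Suprema are treated as before.

d) Let $g\in\mathcal M$ be continuous from above and put $f=g^\wedge$. Then $f(0)=-\infty$, and $g=f^\wedge$ by c). The sets $[f\le k]=[g<-k]^\wedge$ are radiant, and they are weakly compact by Theorem 2.6 b).

Conversely, let $f$ be radiant with $f(0)=-\infty$ and weakly compact level sets. These sets are closed, so $f$ is evenly radiant and lies in the domain of the bijection b). Let $p_i\downarrow p$, and let $k$ be a real number with $k<\inf_if^\wedge(p_i)$. Then no $p_i$ belongs to $[f\le-k]^\wedge$. This ideal is order open by Theorem 2.6, so it does not contain $p$, and therefore $f^\wedge(p)\ge k$. It follows that $f^\wedge(p)=\inf_if^\wedge(p_i)$.

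The final assertion holds because the functions $f^\times$ and $g_x$ are maxitive. □

By a), for an arbitrary $g:L\to\overline{\mathbb R}$ the second conjugate $g^{\vee\vee}$ is the greatest l.s.c. minorant of $g$ in $\mathcal M$.

The next result shows that the assumptions on $X$ cannot be relaxed. It also shows that in infinite dimensions the pointwise topology cannot be replaced by uniform convergence on $S$.

**Theorem 4.3.** *Let $X$ be a real normed space.*

*a) $X$ is complete if and only if $g=g^{\vee\vee}$ for every $g\in\mathcal M$ which is continuous from below. It is complete if and only if $g=g^{\wedge\wedge}$ for every $g\in\mathcal M$ which is continuous from above.*

*b) $X$ is complete and separable if and only if $g=g^{\vee\vee}$ for every $g\in\mathcal M$ which is continuous along increasing sequences.*

*c) $X$ is finite dimensional if and only if $g=g^{\vee\vee}$ for every $g\in\mathcal M$ which is l.s.c. for the metric $\|p-q\|$.*

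*Proof:* The "only if" parts of a) and b) are contained in Theorem 4.2. For c), take $E=X$ in the proof of Theorem 2.3 a). This shows that every ideal $D$ is dense in $\widehat D$ for the metric $\|p-q\|$. So the level sets of $g$ are closed for pointwise convergence, and Theorem 4.2 a) applies.

For the converses we use the following remark. Suppose that
$$\text{for every }x\ne0\text{ there is }p\in L\text{ with }p(x)>1\text{ and }g(p)=-\infty. \tag{8}$$
Then $g^\times=+\infty$ on $X\setminus\{0\}$, and so $g^{\times\times}\equiv-\infty$.

First let $X$ be incomplete, and let $z$ be a point of its completion outside $X$. Extend each $p\in L$ by continuity and put $g(p)=\log\big(p(z)^+\big)$. Then $g\in\mathcal M$ and $g\not\equiv-\infty$. If $p_i\uparrow p$ or $p_i\downarrow p$, a tail of the net lies between two elements of $L$, so it has a common Lipschitz constant. Hence $p_i(z)\to p(z)$, and $g$ is continuous both from below and from above.

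For $0\ne x\in X$, the vectors $x$ and $z$ are linearly independent. So some $\ell\in X'$ has $\ell(x)=2$ and $\ell(z)=0$, and (8) holds. This proves a), and the necessity of completeness in b).

Next let $X$ be infinite dimensional, and let $\mathcal Y$ be the family of its finite dimensional subspaces. Define
$$\gamma_Y(p)=\sup\{p(x)^+:x\in S,\ d_Y(x)>1/2\},\qquad\gamma=\inf_{Y\in\mathcal Y}\gamma_Y,\qquad g=\log\gamma.$$
Each $\gamma_Y$ is maxitive and vanishes at $0$. The family $\mathcal Y$ is directed, and $\gamma_Y$ decreases as $Y$ grows. So $\gamma$ is maxitive and $g\in\mathcal M$. Moreover $|\gamma(p)-\gamma(q)|\le\|p-q\|$.

Given $x\ne0$, take $\ell\in X'$ with $\|\ell\|=1$ and $\ell(x)=\|x\|$. For $t>0$, the function $p=t(\ell-2d_{\mathbb Rx})$ has $\gamma_{\mathbb Rx}(p)=0$ and $p(x)=t\|x\|$. So (8) holds.

To see that $g\not\equiv-\infty$, fix $v\in S$ and $\ell\in X'$ with $\ell(v)=1$. For $Y\in\mathcal Y$, Riesz's lemma gives $w\in S$ with $d_{Y+\mathbb Rv}(w)>9/10$. Changing its sign, we may assume that $\ell(w)\ge0$. The unit vector $y$ in the direction of $w+v/10$ satisfies $d_Y(y)>9/11$ and $\ell(y)\ge1/11$. Hence $\gamma(\ell)\ge1/11$, so $g\ne g^{\vee\vee}$. This proves c).

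Finally, if $X$ is not separable, repeat the construction with $\mathcal Y$ the family of closed separable subspaces. Again $g\in\mathcal M$ and $g\ne g^{\vee\vee}$. Let $p_n\uparrow p$ be a sequence. Every countable subfamily of $\mathcal Y$ has an upper bound in $\mathcal Y$, so there is a single $Y$ with $\gamma(p_n)=\gamma_Y(p_n)$ for all $n$. Then
$$\gamma(p)\le\gamma_Y(p)=\sup_n\gamma_Y(p_n)=\sup_n\gamma(p_n)\le\gamma(p).$$
Thus $g$ is continuous along increasing sequences, which completes b). □

## 5 Applications to Global Optimization

The Toland–Singer formula of [16, Theorem 5.3] replaces a problem on $X$ by a problem on the much larger set $L$. Theorem 4.2 tells us exactly when the opposite reduction is available. The computation is the usual one (see [7, 16]), with the convention $\infty-\infty=+\infty$.

**Theorem 5.1.** *For $h:L\to\overline{\mathbb R}$, the equality*
$$\inf_{p\in L}\big(g(p)-h(p)\big)=\inf_{x\in X}\big(h^\vee(x)-g^\vee(x)\big) \tag{9}$$
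*holds for every $g:L\to\overline{\mathbb R}$ if and only if $h$ is l.s.c. and belongs to $\mathcal M$. If $X$ is a Banach space, "l.s.c." may be replaced by "continuous from below".*

*Proof:* Both $\inf_L(g-h^{\vee\vee})$ and the right-hand side of (9) are equal to
$$\inf\{g(p)+h^\vee(x):p\in L,\ x\in X,\ p(x)>1\}.$$
So (9) holds when $h=h^{\vee\vee}$. Conversely, apply (9) to the function $g$ equal to $0$ at $p$ and to $+\infty$ elsewhere. This gives $h(p)=h^{\vee\vee}(p)$. The result now follows from Theorem 4.2. □

Consider next the problems
$$(\mathcal P_p)\qquad\text{minimize } f(x)\quad\text{subject to}\quad p(x)\ge1,$$
with $p\in L$ and optimal value $v(p)=-f^\wedge(p)$. An outer approximation scheme replaces $p$ by a net $p_i\downarrow p$. An example is the net $p_F$, where $F$ runs through the finite systems of cutting planes taken from $K(p)$. Weak compactness of the level sets is the classical sufficient condition for convergence of the values. For evenly radiant objectives it is also necessary.

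**Theorem 5.2.** *Let $X$ be a Banach space and let $f:X\to\overline{\mathbb R}$ be evenly radiant. Then $v(p_i)\to v(p)$ for every net $p_i\downarrow p$ in $L$ if and only if all the sets $[f\le k]$, $k\in\mathbb R$, are weakly compact. In this case every feasible problem $(\mathcal P_p)$ has a solution.*

*Proof:* Redefining $f(0)$ as $-\infty$ does not change $v$, and it only replaces the empty level sets by $\{0\}$. So we may assume that $f(0)=-\infty$. The convergence property says that $f^\wedge$ is continuous from above, and the equivalence follows from parts b) and d) of Theorem 4.2.

If $v(p)=+\infty$, every feasible point is a solution. Otherwise the sets $[f\le k]\cap[p\ge1]$, for real $k>v(p)$, are nonempty, nested and weakly compact. Any point of their intersection solves $(\mathcal P_p)$. □
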